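# Sharp Dimension-Free Query Bounds for Deterministic Rank-One Tensor Approximation by Pairwise Perturbation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pairwise perturbation accelerates alternating least squares (ALS) by forming partial contractions of a tensor and reusing them over many sweeps. We determine how rarely these operators can be recomputed in rank-one approximation of order three tensors of spectral norm at most one. The task is to refine a starting point of value at least $1/2$ to an $\epsilon$-stationary point that is no worse. ALS takes $\Theta(\epsilon^{-2})$ sweeps in the worst case. We prove that every deterministic algorithm that sees the tensor only through the pairwise operators must form them $\Omega(\epsilon^{-4/3})$ times, and that $O(\epsilon^{-4/3})$ times suffice. With only the contractions used by ordinary ALS, the optimal exponent is $5/3$. These are worst-case bounds over all dimensions, and our hard tensors have dimension exponential in a power of $1/\epsilon$. The lower bounds extend to randomized algorithms if the contractions carry an arbitrarily small adversarial backward error.

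## 1. Introduction

Alternating least squares is the standard method for CP and Tucker decomposition [5, 7]. Most of its time goes into contracting the input tensor with the current factors. Ma and Solomonik [8] introduced *pairwise perturbation* (PP) to avoid this work. For an order three tensor, their method contracts one mode at a time, stores the three resulting operators, and runs approximate sweeps on them until the factors have moved too far. They bound the error of these sweeps and report speed-ups of up to 3.1X. Later work reduces the communication cost [9]. Since an approximate sweep never reads the tensor, the possible gain is limited by the number of times the operators must be rebuilt.

We determine this number for rank-one approximation, where the CP and Tucker problems coincide. The tensor has order three and spectral norm at most one. The algorithm receives a starting point of value at least $1/2$ and must return an $\epsilon$-stationary point of at least the same value. It may build the operators at any points, keep all earlier operators, and compute without limit in between. The model therefore covers every restart rule and every correction computed from the stored operators.

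Our main result, Theorem 5.1, is that a deterministic algorithm must build the operators $\Omega(\epsilon^{-4/3})$ times on some tensor of dimension $\exp(\mathrm{poly}(1/\epsilon))$. This holds even if the starting value is within two percent of the optimum, and even if each construction uses any fixed number of columns. Theorem 5.3 shows that the bound is attained up to a constant factor. The same construction gives an $\Omega(\epsilon^{-5/3})$ bound for algorithms that use only the *matricized tensor times Khatri–Rao product* (MTTKRP), which is sharp up to a logarithm. Thus, in the worst case over all dimensions, pairwise operators are more informative than MTTKRPs. The best deterministic use of them improves on the $\Theta(\epsilon^{-2})$ contractions of ALS by a factor of order $\epsilon^{-2/3}$.

The closest earlier lower bounds concern general smooth functions. Carmon, Duchi, Hinder and Sidford [3] proved an $\Omega(\epsilon^{-(p+1)/p})$ bound for functions with Lipschitz $p$th derivative. For gradient queries to highly smooth functions they proved $\Omega(\epsilon^{-8/5})$ [4]. Zhou [15] raised this to $\Omega(\epsilon^{-5/3})$, and Zhang et al. [14] extended that bound to randomized methods. These results do not apply to tensors. The hard functions in [3, 4, 15] are not polynomials, and their stationary points lie far from the start. Our objective is a trilinear form on unit spheres, and one third derivative would reveal it completely. Query lower bounds are also known for eigenvector approximation [12] and for planted tensor recovery [16], with queries that return vectors. We know of no earlier lower bound for finding stationary points from pairwise operators.

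In Section 3 we build the hard tensors. As in [3, 4], they contain a chain of hidden directions that can only be discovered in order. The chain has about $\epsilon^{-4/3}$ coordinates of size $\epsilon^{1/3}$, so it does not fit in a unit ball. We instead store its coordinates in the factors of a Kronecker product. The main difficulty is that this much larger space could contain stationary points that bypass the chain. In Section 4 we show that none of them has a large value. In Section 5 we derive the lower bounds and verify that they are sharp.

## 2. Background

### 2.1 Notation and Definitions

We identify a tensor $X\in\mathbb R^{s\times s\times s}$ with its trilinear form $X(a,b,c)$. Leaving one argument open gives a vector, such as $X(\cdot,b,c)$. Leaving two open gives a matrix, which we call a *slice*. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the spectral norm of a matrix or tensor.

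The unfolding $[X]$ is the matrix that maps $a\otimes b$ to $X(a,b,\cdot)$. It satisfies $\|X\|\le\|[X]\|$. Kronecker products of tensors are taken mode by mode, so they again have order three, and $[X\otimes X']=[X]\otimes[X']$ after reordering columns.

### 2.2 Rank-One Approximation with ALS

A *triple* $x=(a,b,c)$ consists of three unit vectors. Its *value* is $\sigma=X(x)$. The corresponding approximation $\sigma\,a\circ b\circ c$ has squared error $\|X\|_F^2-\sigma^2$. An ALS sweep replaces $a$ by the normalization of $X(\cdot,b,c)$, and then updates $b$ and $c$ in the same way. The triple is *$\epsilon$-stationary* if
$$
|X(\cdot,b,c)-\sigma a|\le\epsilon,\qquad |X(a,\cdot,c)-\sigma b|\le\epsilon,\qquad |X(a,b,\cdot)-\sigma c|\le\epsilon .
$$
Up to scaling, these residuals are the gradient blocks in the stopping test of [8]. We measure them against the spectral norm of $X$, whereas that test uses the Frobenius norm.

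In the *refinement problem*, we are given a triple $x_0$ and are promised that $\|X\|\le1$ and $X(x_0)\ge1/2$. We must return an $\epsilon$-stationary triple of value at least $X(x_0)$. A condition on the value is needed to exclude useless stationary points of value near zero.

### 2.3 Contraction Queries

A query of *width* $R$ specifies three matrices $A,B,C\in\mathbb R^{s\times R}$.

- A *PP query* returns the slices $X(a,\cdot,\cdot)$, $X(\cdot,b,\cdot)$ and $X(\cdot,\cdot,c)$ for all columns $a$ of $A$, $b$ of $B$ and $c$ of $C$. These are the order three pairwise perturbation operators of [8].
- An *MTTKRP query* returns the vectors $X(\cdot,b,c)$, $X(a,\cdot,c)$ and $X(a,b,\cdot)$ for all such columns. This also includes the contractions of Tucker-ALS.

A PP query determines the answer to the corresponding MTTKRP query. In the algorithm of [8], building the operators costs one query, a regular sweep costs at most three, and approximate sweeps are free. Table 1 summarizes the costs established below.

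**Table 1.** Worst-case cost of deterministic refinement, over all dimensions.

| Method | Lower bound | Upper bound |
|---|---|---|
| ALS | $\Omega(\epsilon^{-2})$ | $O(\epsilon^{-2})$ |
| Best use of MTTKRP queries | $\Omega(\epsilon^{-5/3})$ | $O(\epsilon^{-5/3}\log(1/\epsilon))$, from [2] |
| Best use of PP queries | $\Omega(\epsilon^{-4/3})$ | $O(\epsilon^{-4/3})$ |

## 3. Hard Tensors for Pairwise Perturbation

The construction uses a small constant $\tau>0$, a scale $\rho>0$ that is sufficiently small in terms of $\tau$, and a large dimension $d$. In Sections 3 and 4, $O(\cdot)$ and $C$ denote absolute constants. The notation $o(1)$ denotes a quantity bounded by a function of $\tau$ alone that tends to zero with $\tau$. No estimate depends on $d$.

Set
$$
T=\lfloor(\tau/\rho)^4\rfloor,\qquad W=\mathbb R^d,\qquad V=\mathbb Re_0\oplus W,\qquad \mathcal H=V^{\otimes T}.
$$
Each mode of our tensor is a copy of $\mathcal H$. We call the $T$ factors of $\mathcal H$ its *sites*.

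### 3.1 Hidden Vectors

Each site $i$ has an input vector $u_i$, an output vector $h_i$ and a unit vector $k_i$, all in $W$. It also has a symmetric matrix $L_i$ on $W$. There are two versions.

**PP version.** The site has one hidden unit vector. We set $u_i$, $h_i$ and $k_i$ equal to it, and $L_i=0$.

**MTTKRP version.** Following the block-chain idea of Zhou [15], we place a path between the input and the output. Let $m=\lfloor\tau/\rho\rfloor$. The site has orthonormal hidden vectors $f_{i,0},\dots,f_{i,m+1}$. For $w\in W$, put $t_l=\langle f_{i,l},w\rangle$ for $1\le l\le m$, and $t_l=\langle f_{i,l},w\rangle/\sqrt m$ for $l\in\{0,m+1\}$. Define
$$
\langle w,L_iw\rangle=\frac14\sum_{l=0}^m(t_{l+1}-t_l)^2,\qquad u_i=\sqrt3f_{i,0},\qquad h_i=\sqrt3f_{i,m+1},
$$
$$
k_i=\frac1{\sqrt3}\Big(f_{i,0}+\frac1{\sqrt m}\sum_{l=1}^mf_{i,l}+f_{i,m+1}\Big).
$$

Let $P_i$ be the orthogonal projector onto $\ker L_i$. In both versions,
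$$
0\preceq L_i\preceq I,\qquad P_iu_i=P_ih_i=k_i,\qquad |w-P_iw|\le16(\tau/\rho)^2|L_iw|. \tag{3.1}
$$
To check this in the second version, note that $\langle w,L_iw\rangle\le\sum_lt_l^2\le|w|^2$. Within the span of the hidden vectors, the kernel is spanned by $k_i$. For $w$ in that span, subtract a multiple of $k_i$ to make $t_0=0$. Cauchy–Schwarz then gives $|w|^2\le2m\max_lt_l^2\le16m^2\langle w,L_iw\rangle$. So every nonzero eigenvalue is at least $1/(16m^2)$.

We list all hidden vectors as $f_1,\dots,f_J$, ordered by site and then along the path. Thus $J=T$ in the PP version and $J=(m+2)T$ in the MTTKRP version. Let $Q_j$ be the projector on $\mathcal H$ that acts as $f_jf_j^\top$ on the site of $f_j$ and as the identity elsewhere.

### 3.2 Construction of the Tensor

A trilinear form on $V$ is determined by its values at
$$
(e_0+\alpha,\ e_0+\beta,\ e_0+\sqrt2\,\gamma),\qquad \alpha,\beta,\gamma\in W.
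$$
Every function that is affine in each of $\alpha,\beta,\gamma$ arises in this way. The same holds for several sites, with coordinates $\alpha_i,\beta_i,\gamma_i$ at site $i$. We use these *site coordinates* to define tensors.

With $G_i=I-L_i$, let
$$
Y_i=1+\langle\alpha_i+\beta_i,G_i\gamma_i\rangle,\qquad Y=\bigotimes_{i=1}^TY_i .
$$
The unfolding $[Y_i]$ acts by
$$
(ze_0+w)\otimes(z'e_0+w')\ \mapsto\ zz'e_0+G_i(zw'+z'w)/\sqrt2. \tag{3.2}
$$
It has norm one, is symmetric in its two inputs, and vanishes on $W\otimes W$.

For $1\le i\le T+1$, define the *block* $\Lambda_i=\{i-1,i\}\cap\{1,\dots,T\}$. The blocks with odd index partition the sites, and so do those with even index. A subscript $\Lambda_i$ denotes a Kronecker product over the sites of the block. For $i\le T$, define on $\Lambda_i$ the tensor
$$
E_i=\frac{4\rho}3\langle h_i,\alpha_i\rangle\langle h_i,\beta_i\rangle\langle h_i,\gamma_i\rangle+\frac\rho{16}\langle h_{i-1},\alpha_{i-1}\rangle\langle h_{i-1},\beta_{i-1}\rangle\langle u_i,\gamma_i\rangle .
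$$
For $i=1$, both inner products with index $0$ are replaced by $\rho$. We call the resulting term $\rho^3\langle u_1,\gamma_1\rangle/16$ the *source term*. Set $E_{T+1}=0$ and
$$
Z_i=Y_{\Lambda_i}+E_i,\qquad Z^{\rm odd}=\bigotimes_{i\text{ odd}}Z_i,\qquad Z^{\rm even}=\bigotimes_{i\text{ even}}Z_i,\qquad \bar Z=\tfrac12(Z^{\rm odd}+Z^{\rm even}).
$$

To control the norm, we truncate the third mode. Let $\mathcal N_i$ project site $i$ onto $W$, and let $\mathcal N=\sum_i\mathcal N_i$. Let $\Pi$ project onto the eigenspaces of $\mathcal N$ with eigenvalue at most $\sqrt T$. The hard tensor and starting point are
$$
X_*(a,b,c)=\bar Z(a,b,\Pi c),\qquad x_0=(e_0^{\otimes T},e_0^{\otimes T},e_0^{\otimes T}).
$$
They satisfy $X_*(x_0)=1$.

### 3.3 Tensor Norm

There are $T$ terms $E_i$, each of norm about $\rho$. Lemma 3.1 shows that their combined effect after truncation is only $O(\rho T^{1/4})$.

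**Lemma 3.1.** *For $Z\in\{Z^{\rm odd},Z^{\rm even}\}$, we have $\|\Pi[Z-Y]\|=O(\tau)$ and $[Z][Z]^\top\preceq2e^{\mathcal N}$. In particular, $\|X_*\|\le1+O(\tau)$.*

*Proof.* First delete the source term, and call the resulting product $Z'$. The rows of $[E_i]$ then lie in the subspace where some site of $\Lambda_i$ has both inputs in $W$. By (3.2), $[Y_{\Lambda_i}]$ vanishes on that subspace. Also, the range of $[E_i]$ lies in that of $\mathcal N_i$. Hence
$$
[Y_{\Lambda_i}][E_i]^\top=0,\qquad [E_i][E_i]^\top\preceq C\rho^2\mathcal N_i .
$$
When we expand the Kronecker product, all cross terms vanish, so
$$
[Z'-Y][Z'-Y]^\top\preceq\prod_i(I+C\rho^2\mathcal N_i)-I\preceq e^{C\rho^2\mathcal N}-I .
$$
The same expansion gives $[Z'][Z']^\top\preceq e^{C\rho^2\mathcal N}$ and $[Z-Z'][Z-Z']^\top\preceq\rho^6e^{C\rho^2\mathcal N}$. On the range of $\Pi$ we have $\rho^2\mathcal N\preceq\tau^2I$, and the claims follow. ∎

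## 4. Stationary Point Analysis

In this section we show that every nearly stationary triple of large value involves the last hidden vector $f_J$. The argument has three parts:

- a triple of large value is close to a triple of product vectors (Lemma 4.2);
- if it is nearly stationary, the site coordinates of those product vectors are nearly stationary too (Lemma 4.4);
- the resulting equations propagate from the first site to the last (Theorem 4.6).

### 4.1 Approximation by Product Vectors

Let $S$ be the orthogonal projector onto the symmetric part of $V\otimes V$. For a unit vector $x\in V^{\otimes T}$, put $\pi(x)=|S^{\otimes T}(x\otimes x)|^2$. Let $\omega(x)$ be the largest squared inner product of $x$ with a unit product vector. Lemma 4.1 is a real version of the product test of Harrow and Montanaro [6]. We include an inductive proof in the manner of Soleimanifar and Wright [13].

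**Lemma 4.1.** *For every unit vector $x$, we have $1-\omega(x)\le4(1-\pi(x))$.*

*Proof.* The case of one site is trivial. Otherwise, take a singular value decomposition $x=\sum_l\sqrt{\lambda_l}\,y_l\otimes x_l$ that separates the first site, with $\lambda_1$ largest. Applying $S$ to that site shows that
$$
\pi(x)\le\sum_l\lambda_l^2\pi(x_l)+\sum_{l<l'}\lambda_l\lambda_{l'}.
$$
Since $\sum_l\lambda_l=1$, the last sum equals $(1-\sum_l\lambda_l^2)/2\ge(1-\lambda_1)/2$. By induction,
$$
1-\pi(x)\ge\frac{1-\lambda_1}2+\frac{\lambda_1^2(1-\omega(x_1))}4\ge\frac{1-\lambda_1\omega(x_1)}4 .
$$
Finally, $\omega(x)\ge\lambda_1\omega(x_1)$. ∎

Given site coordinates, let $p_i^a,p_i^b,p_i^c$ be the normalizations of $e_0+\alpha_i$, $e_0+\beta_i$ and $e_0+\sqrt2\gamma_i$. Put $p^a=\bigotimes_ip_i^a$, define $p^b$ and $p^c$ likewise, and write $p=(p^a,p^b,p^c)$. Define
$$
r_i=\max(|\alpha_i|,|\beta_i|,|\gamma_i|),\qquad \ell_i=\log Y_i(p_i^a,p_i^b,p_i^c),\qquad g_i=|\nabla\ell_i|,
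$$
where gradients are taken in site coordinates.

In the first mode, split site $i$ into the line through $p_i^a$ and its orthogonal complement. This splits $\mathcal H$ into orthogonal subspaces, indexed by the set of sites that lie in the complement. We call those sites *excited*. The other modes are split using $p^b$ and $p^c$. For small $r_i$, the number $g_i$ is within a constant factor of the largest norm among the excited parts of $Y_i(\cdot,p_i^b,p_i^c)$ and its two analogues.

Using Lemma 4.1, we now locate all triples of large value.

**Lemma 4.2.** *Suppose $X_*(a,b,c)\ge1-\tau$. After sign changes of $a,b,c$ that preserve the value, there are site coordinates such that*
$$
a=(1-o(1))(p^a+\nu^a),\quad b=(1-o(1))(p^b+\nu^b),\quad c=(1-o(1))(p^c+\nu^c).
$$
*The vectors $\nu^a,\nu^b,\nu^c$ have norm $o(1)$, and all their components have at least two excited sites. Moreover, $Y(p)=1-o(1)$, $\sum_ir_i^4=o(1)$ and $\sum_ig_i^2=o(1)$.*

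*Proof.* Lemma 3.1 gives $Y(a,b,\Pi c)\ge1-o(1)$. Since $\|[Y]\|=1$, it follows that
$$
|c-\Pi c|=o(1),\qquad |c-[Y](a\otimes b)|=o(1),\qquad |a\otimes b-[Y]^\top c|=o(1).
$$
The vector $[Y]^\top c$ is fixed by $S^{\otimes T}$, so in particular it is symmetric. Hence $b=\pm a+o(1)$ and $\pi(a)=1-o(1)$.

By Lemma 4.1, $a$ and $\pm b$ are within $o(1)$ of a unit product vector $q=\bigotimes_i(z_ie_0+w_i)$. Then $\pm c$ is within $o(1)$ of the product vector $[Y](q\otimes q)$. By (3.2), its squared norm is at most $\prod_i(1-|w_i|^4)$. Therefore $\sum_i|w_i|^4=o(1)$, and its normalized factors have $W$-components of norm $O(|w_i|)$.

Now choose $p^a,p^b,p^c$ to be unit product vectors of largest absolute inner product with $a,b,c$. By maximality, $a,b,c$ have no components with exactly one excited site. Up to signs, the new product vectors are within $o(1)$ of those above. If two unit product vectors have inner product $\prod_i\cos\theta_i=1-o(1)$ with $0\le\theta_i\le\pi/2$, then $\sum_i\theta_i^2=o(1)$. So site coordinates exist and $\sum_ir_i^4=o(1)$.

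Change the signs of $a,b,c$ to make their inner products with $p^a,p^b,p^c$ positive. Each $Y_i(p_i^a,p_i^b,p_i^c)$ is positive, so $Y(p)=1-o(1)$ and the value keeps its sign. Finally, $\|Y_i\|\le1$ gives $g_i^2=O(1-e^{2\ell_i})$. These bounds sum to $o(1)$, because $\ell_i\le0$ and $\sum_i\ell_i=\log Y(p)$. ∎

For the rest of this section we fix such a triple. Put $r_0=\rho$ and $r_{T+1}=g_0=g_{T+1}=0$. Write $\bar r_i=\max(r_{i-1},r_i)$ and $\bar g_i=\max(g_{i-1},g_i)$, and set
$$
r=\max_{i\ge0}r_i,\qquad \mu=\Big(\sum_{i\ge0}r_i^4\Big)^{1/4},\qquad \zeta=\Big(\sum_ig_i^2\Big)^{1/2}+\rho\mu,\qquad \nu=\max(|\nu^a|,|\nu^b|,|\nu^c|).
$$
Then $\rho\le r\le\mu=o(1)$ and $\rho^2\le\zeta=o(1)$.

Regard $F=\bar Z(p)$ as a function of the site coordinates. In terms of the polynomials of Section 3.2,
$$
Z^{\rm odd}(p)=Y(p)\prod_{i\text{ odd}}(1+E_i/Y_{\Lambda_i}),
$$
and similarly for $Z^{\rm even}$. Hölder's inequality gives $\sum_i|E_i|=O(\rho\sum_i\bar r_i^3)=O(\tau\mu^3)$. So $Z^{\rm odd}(p)$, $Z^{\rm even}(p)$ and $F$ all equal $1+o(1)$. Logarithmic differentiation yields
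$$
\frac{\nabla F}F=\sum_{i=1}^T\Big(\nabla\ell_i+\frac12\nabla E_i+\xi_i\Big),\qquad |\nabla E_i|=O(\rho\bar r_i^2),\qquad |\xi_i|=o(\rho\bar r_i^2), \tag{4.1}
$$
where $\xi_i$ is supported on the coordinates of $\Lambda_i$.

### 4.2 Error of the Product Approximation

The bound $\nu=o(1)$ is far too weak to control gradients of size $\rho^3$. To improve it, we show in Lemma 4.3 that the slices at $p$ nearly preserve the set of excited sites.

We use the following matrix inequality. Suppose a complex block matrix has a scalar corner of modulus at most one, two border blocks of norm at most $y$, and a remaining block of norm at most $0.9$. Then its norm is at most
$$
\left\|\begin{pmatrix}1&y\\y&0.9\end{pmatrix}\right\|\le1+10y^2. \tag{4.2}
$$

**Lemma 4.3.** *The following estimates hold.*

1. *The slices of $X_*$ and $\bar Z$ at each of $p^a,p^b,p^c$ differ by at most $\rho^4$ in norm.*
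2. *The part of $X_*(\cdot,p^b,p^c)$ with at least two excited sites has norm $O(\zeta(\zeta+r))$. The same holds in the other two modes.*
3. *The slices $X_*(\cdot,\cdot,p^c)$, $X_*(\cdot,p^b,\cdot)$ and $X_*(p^a,\cdot,\cdot)$ are within $O(\zeta)$ of matrices $D^{ab}$, $D^{ac}$ and $D^{bc}$ that preserve the set of excited sites. On components with at least two excited sites, these matrices have norms at most $o(1)$, $\frac12+o(1)$ and $\frac12+o(1)$, respectively.*

*Proof.* Let $Z$ be $Z^{\rm odd}$ or $Z^{\rm even}$. Kronecker products over blocks below run over the blocks of $Z$. We prove the estimates for $Z$ and then average.

*Part 1.* Cauchy–Schwarz gives $\sum_ir_i^2=o(\sqrt T)$. By Lemma 3.1,
$$
\|Z(\cdot,\cdot,(I-\Pi)p^c)\|^2\le2e^{-\sqrt T}\langle p^c,e^{2\mathcal N}p^c\rangle\le2e^{-\sqrt T}\prod_i(1+O(r_i^2)).
$$
Next, view $M=Z(p^a,\cdot,\cdot)$ as a map from the second mode to the third. Then $1.1^{\mathcal N}M$ is a Kronecker product over blocks. Its factor on $\Lambda_i$ is within $O(\bar r_i)$ of $\bigotimes_{j\in\Lambda_i}(1\oplus1.1G_j/\sqrt2)$. The corner entry of this factor, with $e_0$ at every site, lies in $[0,1]$. Since $1.1/\sqrt2<0.8$, inequality (4.2) gives
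$$
\|(I-\Pi)M\|\le1.1^{-\sqrt T}\prod_i(1+O(\bar r_i^2)).
$$
The slice at $p^b$ is treated identically. All these bounds are exponentially small in $\sqrt T$, so the slice errors are at most $\rho^4$ for small $\rho$. As $\rho^4\le\zeta^2$, we may ignore $\Pi$ in the remaining parts.

*Part 2.* We can write
$$
Z(\cdot,p^b,p^c)=Z(p)\bigotimes_i(p^a_{\Lambda_i}+y_i),\qquad y_i\perp p^a_{\Lambda_i},\qquad |y_i|=O(\bar g_i+\rho\bar r_i^2). \tag{4.3}
$$
Thus $\sum_i|y_i|^2=O(\zeta^2)$. The terms in the expansion of (4.3) are orthogonal, and those containing two or more of the $y_i$ have total norm $O(\zeta^2)$.

It remains to bound the part of a single $y_i$ in which both sites of $\Lambda_i$ are excited. The tensor $Y_{\Lambda_i}$ contributes $O(\bar g_i^2)$. Each term of $E_i$ has coefficient $O(\rho\bar r_i^2)$ after two modes are contracted. In the open mode it has $e_0$ at one of the two sites, and the excited part of $e_0$ has norm $O(\bar r_i)$. So $E_i$ contributes $O(\rho\bar r_i^3)$. Summing squares over the blocks gives total norm $O(\zeta^2+\rho r\mu^2)=O(\zeta(\zeta+r))$. The argument applies in each mode.

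*Part 3.* Fix one of the three slices. At site $j$, divide the corresponding slice of $Y_j$ by $e^{\ell_j}$, and split it into unexcited and excited parts. Its corner is $1$ and its border blocks have norm $O(g_j)$. Deleting the border leaves a matrix $D_j=1\oplus D_j'$. By (3.2), $\|D_j'\|=O(r)$ for the slice at $p^c$, and $\|D_j'\|\le1/\sqrt2+O(r)$ for the other two slices.

Divide the slice of $Z_i$ by its value at $p$, and write the result as $D_{\Lambda_i}+M_i$. The matrix $M_i$ has zero corner. As in (4.3), its border blocks have norm $O(\bar g_i+\rho\bar r_i^2)$. A slice of $E_i$ has norm $O(\rho\bar r_i)$, so
$$
\|M_i\|=O(\bar g_i+\rho\bar r_i)=O(\zeta).
$$

Consider the matrix polynomial $\Psi(t)=\bigotimes_i(D_{\Lambda_i}+tM_i)$. There is an absolute constant $\kappa>0$ such that (4.2) applies to every factor whenever $t\in\mathbb C$ and $|t|\le\kappa/\zeta$. On that disc,
$$
\|\Psi(t)\|\le\exp\Big(C|t|^2\sum_i(\bar g_i+\rho\bar r_i^2)^2\Big)=O(1).
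$$
Cauchy's estimates give $\|\Psi(1)-\Psi(0)\|=O(\zeta)$. The slice of $Z$ is $Z(p)\Psi(1)$, and $\Psi(0)=\bigotimes_jD_j$ is the same for both partitions. We may therefore take $F\bigotimes_jD_j$ as the required matrix. Its norm bounds follow from those for $D_j'$. ∎

Using Lemma 4.3, we transfer stationarity from the triple to its site coordinates.

**Lemma 4.4.** *If the triple is also $\tau\rho^3$-stationary for $X_*$, then $|\nabla F|=o(\rho^2r)$ and $\nu=o(\rho r)$.*

*Proof.* Substitute the expressions of Lemma 4.2 into the first stationarity condition and divide by the scalar factors. Lemmas 3.1 and 4.3 give
$$
\lambda(p^a+\nu^a)=X_*(\cdot,p^b,p^c)+D^{ab}\nu^b+D^{ac}\nu^c+O(\zeta\nu+\nu^2+\tau\rho^3) \tag{4.4}
$$
for a scalar $\lambda=1+o(1)$. Analogous equations hold in the other modes.

Project these equations onto the components with at least two excited sites. Since $\rho^3\le\zeta r$, we obtain
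$$
|\nu^a|,\,|\nu^b|\le\tfrac12|\nu^c|+\Delta,\qquad |\nu^c|\le\tfrac12(|\nu^a|+|\nu^b|)+\Delta,
$$
where $\Delta=o(\nu)+O(\zeta(\zeta+r))$. Hence $\nu\le4\Delta$, and so $\nu=O(\zeta(\zeta+r))$.

Next, project onto the components with exactly one excited site. The left side of (4.4) and both terms containing $D$ vanish. The projections of $\bar Z(\cdot,p^b,p^c)$ and its two analogues have combined norm within a constant factor of $|\nabla F|$. Using Part 1 of Lemma 4.3, we get
$$
|\nabla F|=O(\tau\rho^3+\zeta^2(\zeta+r)).
$$
On the other hand, (4.1) gives $\zeta=O(|\nabla F|+\rho\mu)$. Since $\zeta=o(1)$, the two estimates imply $\zeta=O(\rho\mu)=o(\rho)$. Substituting this into the bounds for $|\nabla F|$ and $\nu$ proves the lemma. ∎

### 4.3 Propagation along the Chain

At one site, $\ell_i$ has no quadratic term in the directions $\alpha_i=\beta_i=\gamma_i\in\ker L_i$. Lemma 4.5 shows that its gradient has a cubic leading term in these directions.

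**Lemma 4.5.** *If $r_i$ is smaller than an absolute constant, then*
$$
r_i^3+|L_i\gamma_i|+|\alpha_i-\gamma_i|+|\beta_i-\gamma_i|=O(g_i),
$$
$$
P_i(\partial_{\alpha_i}+\partial_{\beta_i}+\partial_{\gamma_i})\ell_i=-2|\gamma_i|^2P_i\gamma_i+O(r_i^2g_i).
$$

*Proof.* We drop the index on vectors and matrices. With $y=1+\langle\alpha+\beta,G\gamma\rangle$,
$$
\partial_\alpha\ell=\frac{G\gamma}y-\frac\alpha{1+|\alpha|^2},\qquad \partial_\beta\ell=\frac{G\gamma}y-\frac\beta{1+|\beta|^2},\qquad \partial_\gamma\ell=\frac{G(\alpha+\beta)}y-\frac{2\gamma}{1+2|\gamma|^2}.
$$
Put $\delta=|L\gamma|+r_i^3+g_i$. By the first two formulas, each of $\alpha,\beta,G\alpha,G\beta,G\gamma,G^2\gamma$ equals $\gamma+O(\delta)$. Expand to third order and make this substitution in the cubic terms. Their coefficients add up to $-8+2+4$, so
$$
G\partial_\alpha\ell+G\partial_\beta\ell+\partial_\gamma\ell=-2(I-G^2)\gamma-2|\gamma|^2\gamma+O(r_i^2\delta). \tag{4.5}
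$$
The two main terms have nonnegative inner product, and $|(I-G^2)\gamma|\ge|L\gamma|$. Hence $|L\gamma|+|\gamma|^3=O(g_i+r_i^2\delta)$. Also $r_i^3\le|\gamma|^3+O(r_i^2\delta)$. It follows that $\delta=O(g_i+r_i^2\delta)$, and so $\delta=O(g_i)$. This proves the first claim. Applying $P$ to (4.5) and using $PG=P$ proves the second. ∎

We can now show that the source term forces every site to have coordinates of order $\rho$.

**Theorem 4.6.** *For all sufficiently small $\tau$, and $\rho$ sufficiently small in terms of $\tau$, every $\tau\rho^3$-stationary triple $(a,b,c)$ of $X_*$ with value at least $1-\tau$ satisfies $|Q_Ja|\ge\rho/4$.*

*Proof.* By (4.1) and Lemma 4.4, $g_i=O(\rho r^2)$ for every $i$. Lemma 4.5 then gives $r^3=O(\rho r^2)$, so $r=O(\rho)$ and $g_i=O(\rho^3)$.

Write $P_i\gamma_i=\rho w_i$ and $v_i=\langle k_i,w_i\rangle$, and set $v_0=1$ and $v_{T+1}=0$. By Lemma 4.5 and (3.1), each of $\alpha_i,\beta_i,\gamma_i$ equals $\rho w_i+o(\rho)$. Their inner products with $u_i$ and $h_i$ therefore equal $\rho v_i+o(\rho)$.

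Add the three components of (4.1) at site $i$, apply $P_i$, and divide by $2\rho^3$. The result is
$$
|w_i|^2w_i=\Big(v_i^2+\frac{v_{i-1}^2+2v_iv_{i+1}}{64}\Big)k_i+o(1).
$$
So the part of $w_i$ orthogonal to $k_i$ is $o(1)$. Uniformly for $1\le i\le T$, we obtain
$$
v_i^2(1-v_i)+\frac{v_{i-1}^2+2v_iv_{i+1}}{64}=o(1). \tag{4.6}
$$
If $v=\max_i|v_i|$ exceeds $1$, then (4.6) gives $v^3\le\frac{67}{64}v^2+o(1)$. Thus $|v_i|\le2$ for all $i$.

Suppose that $v_{i-1}\ge1/2$ and $v_i<1/2$. The left side of (4.6) is then at least
$$
\frac{v_i^2}2-\frac{|v_i|}{16}+\frac1{256}\ge\frac1{512},
$$
which is impossible for small $\tau$. Induction from $v_0=1$ gives $v_T\ge1/2$.

The vector $h_T$ is $f_J$ or $\sqrt3f_J$, so $|Q_Jp^a|\ge(1/(2\sqrt3)-o(1))\rho$. Since $\nu=o(\rho^2)$, the claim follows. ∎

## 5. Query Complexity

### 5.1 Lower Bounds

By Theorem 4.6, an algorithm must find $f_J$. We let it discover only one hidden vector per query, using random hidden directions as in [3]. This needs care, because an exact slice carries a faint trace of later hidden vectors as well. We remove those traces by a small change to the tensor itself.

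**Theorem 5.1.** *There are absolute constants $c_0,\epsilon_0>0$ with the following property. Let $0<\eta\le\epsilon\le\epsilon_0$ and $R\ge1$. Consider algorithms that make at most $c_0\epsilon^{-4/3}$ PP queries of width $R$. There are a dimension $s$, with $\log s=O(\epsilon^{-8/3}\log(R/\eta))$, and a starting triple $x_0$ for which the following hold.*

1. *For every deterministic algorithm, there is a tensor $X\in\mathbb R^{s\times s\times s}$ with $\|X\|\le1$ and $X(x_0)\ge0.98$ on which the algorithm, given exact answers, does not return an $\epsilon$-stationary triple of value at least $X(x_0)-c_0$.*
2. *Every randomized algorithm fails in the same sense on some such $X$ with probability at least $0.9$, provided the answers need only be exact for a tensor within spectral distance $\eta$ of $X$. That nearby tensor may depend on the run.*

*Both statements also hold for algorithms that make at most $c_0\epsilon^{-5/3}$ MTTKRP queries of width $R$.*

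*Proof.* Fix $\tau$ so that Theorem 4.6 holds and $\|X_*\|\le1.005$. Set $\rho=(3\epsilon/\tau)^{1/3}$, and use the version of the construction that matches the query type. Then $J=\Theta(\epsilon^{-4/3})$ or $J=\Theta(\epsilon^{-5/3})$, respectively. Choose $c_0\le\tau/2$ so that the number of queries, which we may take to be a fixed number $q$, is at most $J-1$. We regard the returned triple as query $q+1$. We build the answers at the scale of $X_*$ and multiply them by $0.99$ before passing them to the algorithm.

*Partial tensors.* Expand all $E_i$ and $L_i$ in terms of the hidden vectors. This writes $\bar Z$ as a linear combination of *monomials*. A monomial is a Kronecker product over sites in which each factor is either the fixed tensor $1+\langle\alpha+\beta,\gamma\rangle$ or a rank-one tensor made from $e_0$ and hidden vectors. Its unfolding has norm at most one. The absolute values of the coefficients sum to a number $K=\rho^{-O(T)}$ that does not depend on $d$.

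For $t\ge1$, obtain $X^{(t)}$ from $X_*$ by deleting every monomial that contains some $f_j$ with $j>t$. Then $X^{(t)}$ depends only on $f_1,\dots,f_t$. Each term of $E_i$ or $L_i$ involves at most two hidden vectors, and these are consecutive in the list. The source term involves only $f_1$. It follows that every deleted monomial has a factor $f_j$ with $j\ge t$

- in all three modes, in the PP version;
- in at least two modes, in the MTTKRP version.

*Answers.* Let $U_t$ be the orthogonal projector onto the span of all vectors in the first $t$ queries. For PP queries, let $\mathcal P_t$ be the orthogonal projector onto the span of the rank-one tensors with at least one factor in the range of $U_t$. For MTTKRP queries, require at least two such factors. Put $\mathcal P_0=0$. These projectors are nested, and the answers to the first $t$ queries on a tensor $X$ depend only on $\mathcal P_tX$.

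Answer query $t$ using the tensor
$$
\sum_{l=1}^t(\mathcal P_l-\mathcal P_{l-1})X^{(l)}.
$$
By induction, $U_t$ depends only on $f_1,\dots,f_{t-1}$ and on the algorithm's random choices, if any. All the answers are exact for the single tensor
$$
\widetilde X=X_*+\sum_{t=1}^q(\mathcal P_t-\mathcal P_{t-1})(X^{(t)}-X_*). \tag{5.1}
$$

*Size of the correction.* Choose the hidden vectors at each site as an independent, uniformly random orthonormal system. Given its predecessors, $f_j$ is a uniform unit vector in a subspace of dimension at least $d-J$. For $t\le q+1$ and $j\ge t$, this gives
$$
\mathbb E\|Q_jU_t\|_F^2\le\frac{3RJ}{d-J}.
$$
Put $\delta=\eta/(28JK)$ and $d=J+\lceil30RJ^3/\delta^2\rceil$. Then $s=(d+1)^T$ satisfies the stated bound. By Markov's inequality and a union bound, with probability at least $0.9$,
$$
\|Q_jU_t\|\le\delta\qquad\text{for all }t\le q+1\text{ and }j\ge t. \tag{5.2}
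$$

Assume (5.2). The projector $\mathcal P_t$ is a sum of at most seven maps, each of which applies $U_t$ or $I-U_t$ in every mode. Each such map applies $U_t$ in at least one mode for PP queries, and in at least two modes for MTTKRP queries. So, for every deleted monomial, it applies $U_t$ in a mode that has a factor $f_j$ with $j\ge t$. Since $\Pi$ commutes with $Q_j$, we obtain
$$
\|\mathcal P_t(X^{(t)}-X_*)\|\le7K\delta.
$$
Likewise, $I-\mathcal P_{t-1}$ increases spectral norms by a factor of at most four. As $\mathcal P_t-\mathcal P_{t-1}=(I-\mathcal P_{t-1})\mathcal P_t$, it follows that $\|\widetilde X-X_*\|\le28JK\delta=\eta$.

*Deterministic algorithms.* Fix hidden vectors for which (5.2) holds, and take $X=0.99\widetilde X$. Then $\|X\|\le1$ and $X(x_0)\ge0.98$. Suppose the returned triple is $\epsilon$-stationary for $X$ and has value at least $X(x_0)-c_0$. For $X_*$, its residuals are at most $\epsilon/0.99+\eta\le\tau\rho^3$, and its value is at least $1-2\eta-c_0/0.99\ge1-\tau$. Theorem 4.6 gives $|Q_Ja|\ge\rho/4$. But (5.2) gives $|Q_Ja|\le\delta<\rho/4$, a contradiction.

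*Randomized algorithms.* By averaging, there are hidden vectors for which (5.2) holds with probability at least $0.9$ over the algorithm's choices. Take $X=0.99X_*$. Answer as above as long as (5.2) holds. If it fails at query $t$, answer that query and all later ones from (5.1) with the sum stopped at $t-1$. In every run, the answers are then exact for a tensor within $\eta$ of $X$. Whenever (5.2) holds, the preceding argument shows that the algorithm fails. ∎

For deterministic algorithms we may take $\eta=\epsilon$. Appending modes of size one extends the theorem to tensors of every higher order.

### 5.2 Matching Upper Bounds

To show that Theorem 5.1 is sharp, we pass to unconstrained minimization of
$$
\Phi(a,b,c)=-X(a,b,c)\,e^{(3-|a|^2-|b|^2-|c|^2)/2}.
$$
For $\|X\|\le1$, this function and its first four derivatives are bounded by absolute constants. One MTTKRP query gives its value and gradient. One PP query also gives its Hessian.

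Let $\chi(t)=te^{(1-t^2)/2}\le1$. Then $-\Phi$ is the value of the normalized triple multiplied by $\chi(|a|)\chi(|b|)\chi(|c|)$. If $\Phi\le\Phi(x_0)\le-1/2$, this product is at least $1/2$ and all three norms are at most $2$. The normalized triple then has value at least $X(x_0)$. Taking the tangential parts of $\nabla\Phi$ shows that it is $4|\nabla\Phi|$-stationary. It therefore suffices to make $\nabla\Phi$ small without increasing $\Phi$.

Cubic regularization [11] does this with $O(\epsilon^{-3/2})$ PP queries. To reach the exponent $4/3$, we combine two earlier ideas. Nesterov [10] used smoothness of the third derivative to accelerate second-order methods for convex functions. Carmon et al. [2] run a convex method and turn its failure into a decrease of the objective.

**Lemma 5.2.** *Let $\Phi$ be any $C^4$ function on a Euclidean space with $\|\nabla^2\Phi\|\le1$, $\|\nabla^4\Phi\|\le1$ and $\Phi(x_0)-\inf\Phi\le1$. For $0<\rho\le1/2$, a deterministic algorithm finds $x$ with $\Phi(x)\le\Phi(x_0)$ and $|\nabla\Phi(x)|\le\rho^3$ using $O(\rho^{-4})$ evaluations of the value, gradient and Hessian.*

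*Proof.* The algorithm works in rounds. A round that starts at $x$ uses
$$
\psi(z)=\rho^{-4}\big(\Phi(x+\rho z)-\Phi(x)\big)+\tfrac32|z|^2 .
$$
We have $\|\nabla^4\psi\|\le1$ and $\|\nabla^2\psi\|\le4\rho^{-2}$. Suppose $\nabla^2\psi(0)$ has a unit eigenvector $z$ with eigenvalue less than $2$. Then one of $x\pm\rho z$ lowers $\Phi$ by at least $(\frac12-\frac1{24})\rho^4$. We move there and end the round.

Otherwise, we run Newton's method on $\psi$ from $z_0=0$. Write
$$
H_k=\nabla^2\psi(z_k),\qquad \phi_k(y)=\psi(z_k+H_k^{-1/2}y)-\psi(z_k),\qquad w_k=\nabla\phi_k(0),
$$
so that $z_{k+1}=z_k-H_k^{-1/2}w_k$. Put $C_k=\nabla^3\phi_k(0)$. As long as $H_k\succeq I$, we have $\|\nabla^4\phi_k\|\le1$, and hence
$$
\big|\phi_k(y)-\langle w_k,y\rangle-\tfrac12|y|^2-\tfrac16C_k(y,y,y)\big|\le|y|^4/24. \tag{5.3}
$$

*Initial test.* If $w_0=0$, return $x$. Otherwise let $e=w_0/|w_0|$ and $\delta=1/400$, and evaluate $\phi_0$ at $\pm e$ and $\pm\delta e$. If some value is at most $-\delta^2$, move to that point and end the round. If not, put $\theta=C_0(e,e,e)/6$. Then (5.3) gives $\big||w_0|+\theta\big|\le1$ and $\big||w_0|+\delta^2\theta\big|\le2\delta$. Hence $|w_0|\le3\delta<1/128$.

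*Newton steps.* We maintain
$$
\psi(z_k)\le0,\qquad |w_k|\le\frac{4^{-k}}{128},\qquad H_k\succeq2\prod_{j<k}\Big(1-\frac{2^{-j}}8\Big)I\succeq I. \tag{5.4}
$$
At step $k$, let $\mathcal E$ be spanned by $w_k$, the vector $\nabla\phi_k(-w_k)$, and an eigenvector for the smallest eigenvalue of $\nabla^2\phi_k(-w_k)$. Evaluate $\phi_k$ on a centrally symmetric $1/10$-net of the unit sphere of $\mathcal E$. This takes $O(1)$ evaluations, since $\dim\mathcal E\le3$. If some value is at most $-2^k$, move to that point and end the round. This lowers $\Phi$ by at least $2^k\rho^4$.

Otherwise, (5.3) gives $|C_k(e,e,e)|\le10\cdot2^k$ on the net. The norm of a symmetric trilinear form is attained at three equal arguments, up to sign [1]. So the restriction of $C_k$ to $\mathcal E$ has norm at most $10\cdot2^k/0.7\le15\cdot2^k$. Along the segment from $0$ to $-w_k$, the compression of $\nabla^2\phi_k-I$ to $\mathcal E$ therefore has norm at most
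$$
15\cdot2^k|w_k|+|w_k|^2/2\le2^{-k}/8 .
$$
By the choice of $\mathcal E$, this implies
$$
\phi_k(-w_k)\le0,\qquad |\nabla\phi_k(-w_k)|\le|w_k|/8,\qquad H_{k+1}\succeq(1-2^{-k}/8)H_k .
$$
In particular, $|w_{k+1}|\le|w_k|/4$, and (5.4) holds for $k+1$.

*Termination and cost.* By (5.4), $|z_k|\le1/96$. Hence
$$
\rho^{-3}|\nabla\Phi(x+\rho z_k)|\le2|w_k|/\rho+1/32.
$$
We return $x+\rho z_k$ once $|w_k|\le\rho/4$, which takes $O(\log(1/\rho))$ steps. Any earlier round that ends at step $k$ uses $O(k+1)$ evaluations and lowers $\Phi$ by $\Omega(2^k\rho^4)$. These rounds use $O(\rho^{-4})$ evaluations in total. ∎

**Theorem 5.3.** *In every dimension, and for $0<\epsilon\le1/2$, the refinement problem can be solved deterministically with $O(\epsilon^{-4/3})$ PP queries of width one. It can also be solved deterministically with $O(\epsilon^{-5/3}\log(1/\epsilon))$ MTTKRP queries of width one.*

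*Proof.* For the first claim, apply Lemma 5.2 to a constant multiple of $\Phi$, with $\rho=\Theta(\epsilon^{1/3})$.

For the second, use the deterministic method of [2, Section 4]. Suppose a function has bounded initial gap and bounded Lipschitz constants for its gradient and third derivative. That method then finds a point with gradient norm at most $\epsilon$ in $O(\epsilon^{-5/3}\log(1/\epsilon))$ value and gradient evaluations. Its outer iterates never increase the objective. Apply it to $\Phi$ with tolerance $\epsilon/4$. ∎

## 6. Conclusion

For deterministic rank-one refinement of order three tensors of spectral norm at most one, the worst-case number of pairwise operator constructions over all dimensions is $\Theta(\epsilon^{-4/3})$. No restart rule or correction based on the stored operators can lower this exponent. The operators nevertheless give a provable gain over MTTKRPs, for which the exponent is $5/3$.

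Three restrictions remain. First, our hard tensors have exponentially large dimension. Some growth is necessary, since $s$ PP queries of width one reveal the whole tensor, but we do not know whether polynomial dimension suffices. Second, the lower bound does not cover randomized algorithms that receive exact answers. Third, our tensors have Frobenius norm much larger than their spectral norm, so tensors with an accurate low-rank fit may allow greater acceleration.

## 7. Appendix: Sweep Count of ALS

For comparison, we verify the elementary first row of Table 1.

**Lemma 7.1.** *On the refinement problem, ALS reaches an $\epsilon$-stationary triple in $O(\epsilon^{-2})$ sweeps. Some instances require $\Omega(\epsilon^{-2})$ sweeps.*

*Proof.* An update from $a$ to $a'$, with new value $\sigma'\ge1/2$, raises the value by $\sigma'|a'-a|^2/2$. The same holds in the other modes. Hence, among the first $O(\epsilon^{-2})$ sweeps, there is one in which every vector moves by at most $\epsilon/2$. The triple at the end of that sweep is $\epsilon$-stationary.

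For the lower bound, let $n\ge2$ and $A=\mathrm{diag}(1,1-1/n)^{\otimes n}$, and take $X(a,b,c)=(a^\top Ab)\langle e_1,c\rangle$. Start from $a=b=2^{-n/2}(1,1)^{\otimes n}$ and $c=e_1$. The initial value is $(1-1/(2n))^n\ge1/2$.

During the first $n/2$ sweeps, $b$ is proportional to $(1,t)^{\otimes n}$ with $1/4\le t\le1$. The matrix $A^2$ turns each factor through an angle $\Theta(1/n)$. The angle between $b$ and $A^2b$ is therefore $\Theta(n^{-1/2})$, and $|A^2b|\ge1/16$. But $\epsilon$-stationarity implies $|A^2b-\sigma^2b|\le2\epsilon$. This is impossible when $n$ is a sufficiently small constant multiple of $\epsilon^{-2}$. ∎
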